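# Community Detection via Adaptive Sampling: the Exact Budget Threshold and the Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ nodes is split into $K$ hidden communities. A learner samples $T$ node pairs adaptively, and each observation is positive with probability $p$ inside a community and $q<p$ across communities. Yun and Proutiere determined, up to constant factors, the budget needed for a vanishing proportion of errors, and later found the optimal error exponent for bounded $p/q$. We give the exact necessary and sufficient condition for accurate detection, for all community proportions and all sequences $p,q$ with $p$ bounded away from 1. The critical budget per node is the value of a classical search problem. At budgets of this order, the optimal error does not follow the Kullback–Leibler exponent. Up to a constant factor it is an integer power of $q/p$, which starts at 2 and increases by one every $n/(2p)$ observations. The lower bounds rest on a direct-sum theorem for search, proved by polynomial interpolation with multiplicities. The matching algorithm needs neither $p$, $q$, nor the community proportions.

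## 1 Introduction

When interactions between nodes are costly to observe, deciding which pairs to look at is part of the clustering problem. Yun and Proutiere (2014) formalized this as follows. A learner has a budget of $T$ observations, may sample the same pair repeatedly, and chooses each pair in the light of earlier outcomes. The question is how large $T$ must be for the proportion of misclassified nodes to vanish, and how fast it then vanishes.

For $p$ bounded away from 1, their conditions for accurate detection are $pT/n=\Omega(1)$ and $(T/n)KL(p,q)\to\infty$. The constant in the first condition is left undetermined, and their sufficiency proof needs it to be large. Their upper and lower bounds on the error also differ by a constant factor in the exponent. Yun and Proutiere (2019) closed this second gap when $p/q$ is bounded away from 1 and from infinity. That assumption excludes $q\ll p$, where adaptivity helps most and where the constant in the first condition matters.

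**Contributions.** Let $\alpha_1,\dots,\alpha_K$ be the community proportions, and let $\varepsilon^\star$ be the optimal expected proportion of misclassified nodes. Sort the numbers $\alpha_kp(1-p)^i$, for $1\le k\le K$ and $i\ge0$, as $w_1\ge w_2\ge\cdots$, and put $S=\sum_j jw_j$. Our main result, Theorem 4, contains the following two statements.

*a. The exact threshold.* We have $\varepsilon^\star\to0$ if and only if
$$
\frac Tn\,KL(p,q)\to\infty\qquad\text{and}\qquad \liminf_{n\to\infty}\frac{T}{nS}\ge1. \tag{1}
$$

*b. The optimal error.* Assume (1) and $(T/n)KL(p,q)\le n^{1/4}$, and let $\rho=2+2p(T/n-S)$. If $\rho$ stays bounded and away from the integers, then
$$
\varepsilon^\star=\Theta\big((q/p)^{\lfloor\rho\rfloor}\big). \tag{2}
$$
If $\rho\to\infty$ and $p+q\le1$, then
$$
\varepsilon^\star=\exp\Big(-(2+o(1))\frac Tn KL(p,q)\Big). \tag{3}
$$

For example, take two equal communities, $p=n^{-1/2}$, $q=p^2$ and $T\sim cn/p$. Accurate detection is impossible for $c<2$. The optimal error is of order $(q/p)^2$ for $2<c<5/2$, of order $(q/p)^3$ for $5/2<c<3$, and so on. Extrapolating (3) would wrongly predict $(q/p)^{2c+o(1)}$ for every $c>0$.

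**Related work.** The closest result is that of Yun and Proutiere (2019). They treat general block models whose log-ratios of interaction probabilities are bounded away from zero and infinity. In that range the exponent in (3) is theirs, and we only extend it to $q/p\to0$ and $q/p\to1$. Our main contributions are (1) and (2), whose new content lies outside that range.

Mazumdar and Saha (2017) and Xia and Huang (2022) give order-wise bounds for clustering when repeated queries return the same answer. Teo et al. (2026) allow independent repetitions, but fix $n,p,q$ and let the error probability vanish. Lutz et al. (2021) analyze the noiseless analogue of our node-by-node search and conjecture its optimality. DePavia et al. (2023) allow a bounded number of adversarial errors, and their worst-case lower bound uses a degree count like the one behind the steps in (2).

Several of our tools are classical. The optimal order for a single search is Blackwell's rule (see Matula, 1964). The proof of Theorem 1 borrows the restrict-or-divide step of the Horace method (Hirschowitz, 1985) and the dimension counting of the method of multiplicities (Dvir et al., 2013). The changes of measure follow Lai and Robbins (1985) and Kaufmann et al. (2016). The algorithm uses reference nodes as in Yun and Proutiere (2014), the decide–confirm–retry scheme of Yamamoto and Itoh (1979), and the graphs of Harary (1962).

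## 2 Models and Objectives

Fix $K\ge2$, proportions $0<\alpha_1\le\dots\le\alpha_K$ summing to 1, and a constant $\bar p<1$. The budget $T$ and the probabilities $0\le q<p\le\bar p$ may depend on $n$. Node $v$ has a hidden label $\sigma_v\in[K]$. An observation of two distinct nodes $u,v$ is a fresh Bernoulli variable, with mean $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise. A positive outcome in the second case is a *false positive*.

Let $\Sigma_n$ be the set of label vectors in which, for each $k$, the size of community $k$ is within $n^{2/3}$ of $\alpha_kn$. Yun and Proutiere (2014) take the sizes to be exactly $\alpha_kn$. Our upper bounds cover that case. The slack is used in the lower bounds, where it prevents an algorithm from exploiting exact counts.

### 2.1 Sampling strategies

An algorithm $\pi$ makes at most $T$ observations, each chosen as a function of the past and of a random seed, and outputs labels $\hat\sigma$. Let $\mathcal M$ be the set of nodes on which $\hat\sigma$ and $\sigma$ differ after the best permutation of the output labels, with ties broken by a fixed rule. Define
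$$
\varepsilon^\pi=\max_{\sigma\in\Sigma_n}\frac{\mathbb E_\sigma|\mathcal M|}{n},\qquad \varepsilon^\star=\inf_\pi\varepsilon^\pi .
$$
The infimum includes algorithms that know $p,q,\alpha$. We call $\pi$ *asymptotically accurate* if $\varepsilon^\pi\to0$. It achieves *exact recovery* if $\max_{\sigma\in\Sigma_n}\mathbb P_\sigma(\mathcal M\ne\emptyset)\to0$. We write
$$
\tau=\frac Tn,\qquad D=KL(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad H=\frac{(p-q)^2}{p}.
$$
If $q=0$, then $D=\infty$ and the first condition in (1) is void.

### 2.2 The search cost

Suppose that $q=0$ and that one node of each community is known. We compare a new node, whose label has law $\alpha$, with the known nodes until a positive outcome occurs. The probability that this happens at comparison number $i+1$ with community $k$ is $\alpha_kp(1-p)^i$.

List the pairs $(k,i)$ as $(k_1,i_1),(k_2,i_2),\dots$ so that these probabilities $w_1,w_2,\dots$ are nonincreasing. For each $k$, the pairs $(k,0),(k,1),\dots$ appear in this order. The *search order* compares with community $k_j$ at step $j$. Its duration $J$ satisfies $\mathbb P(J=j)=w_j$, and by rearrangement no order has a smaller mean than
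$$
S=S(\alpha,p)=\sum_{j\ge1}jw_j .
$$
The pair $(k,i)$ has rank at least $i+1$ in any order, and at most $K(i+1)$ in the cyclic order. Hence
$$
1/p\le S\le K/p. \tag{4}
$$
For equal proportions, $S=K/p-(K-1)/2$. Throughout, $\rho=2+2p(\tau-S)$.

## 3 Lower Bounds

Classifying the nodes one at a time costs $nS$ observations on average. An algorithm can also compare two unclassified nodes and learn about both at once. Negative outcomes then make the posterior labels dependent, and a node-by-node lower bound counts each observation twice. We first show, in an auxiliary model, that such comparisons save nothing.

### 3.1 Certification

Let $\sigma_1,\dots,\sigma_n$ be independent with law $\alpha$, and view $\sigma$ as a point of $\mathbb R^n$. A *test* is an affine form $\ell=X_u-X_v$, or $\ell=X_u-k$ with $k\in[K]$. If $\ell(\sigma)=0$, the outcome is positive with probability $p\in(0,1)$, independently of the past. Otherwise it is negative.

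The common zeros of the forms that have tested positive make up an affine subspace containing $\sigma$. A *certification strategy* adaptively chooses tests that are nonconstant on the current subspace, and stops exactly when this subspace is a point. It therefore stops at its $n$-th positive outcome.

**Theorem 1.** *Let $N$ be the number of tests made by a possibly randomized certification strategy, and let $J_1,\dots,J_n$ be independent copies of $J$. For all $n$ and $t$,*
$$
\mathbb P(N\le t)\le\mathbb P(J_1+\dots+J_n\le t).
$$
*In particular, $\mathbb EN\ge nS$.*

Searching for the labels one at a time gives equality for every $t$.

### 3.2 Adaptive Sampling

Put $\zeta_n=2K\exp(-2n^{1/3})$.

**Theorem 2.** *If $\pi$ is asymptotically accurate, then (1) holds. Moreover:*

*(a) If $\limsup\rho<R+1$ for an integer $R\ge2$, then $\varepsilon^\pi+\zeta_n=\Omega((q/p)^R)$. If $\pi$ also achieves exact recovery, then $n(q/p)^R\to0$.*

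*(b) If $p+q\le1$, then $\varepsilon^\pi+\zeta_n\ge\exp(-(2+o(1))\tau D)$.*

The proof explains the form of $\rho$. By Theorem 1, an accurate algorithm must spend about $n(S-1/p)$ observations on pairs from different communities. The remaining observations give an average node at most about $\rho$ true positives. A constant fraction of the nodes therefore have at most $\lfloor\rho\rfloor$ of them, and that many false positives can imitate this evidence.

## 4 Algorithms

### 4.1 Search and Confirm

The Search and Confirm (SC) algorithm takes $n,K,T$ and a block size $m$ as input. Put $\delta=m^{-1/2}$.

For $r,L\ge2$, let $\mathcal H(r,L)$ be the following multigraph on $\{0,\dots,L-1\}$. For each $0\le i<L$, it has $\lfloor r/2\rfloor$ copies of the edge $\{i,i+1\bmod L\}$. If $r$ is odd, it also has the chords $\{i,i+\lfloor L/2\rfloor\}$ for $0\le i<\lceil L/2\rceil$. It has $\lceil rL/2\rceil$ edges and contains the path $0,1,\dots,L-1$.

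**Algorithm 1 (Search and Confirm).**

**1. Anchors and estimates.** Draw $\lceil n^{0.3}\rceil$ distinct nodes uniformly, and observe each pair among them $\lceil\tau n^{0.3}\rceil$ times. Let $\hat p$ and $\hat q$ be the largest and smallest empirical frequencies. Join the pairs whose frequency exceeds $(\hat p+\hat q)/2$. If this graph does not have $K$ components, output arbitrary labels. Otherwise pick an *anchor* $a_k$ in component $k$, give it label $k$, and let $\hat\alpha_k$ be the relative size of that component. Set
$$
\hat H=\frac{(\hat p-\hat q)^2}{\hat p},\qquad \hat\rho=2+2\hat p\big(\tau-S(\hat\alpha,\hat p)\big),\qquad \hat R=\max\{2,\lfloor\hat\rho\rfloor\}.
$$

**2. Classification.** Split the non-anchor nodes into blocks of $m$ nodes, the last possibly smaller. For each block in turn, make attempts with fresh observations until one is accepted. An attempt builds $K$ paths, where path $k$ initially consists of $a_k$. On acceptance, the nodes of path $k$ receive label $k$.

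*Mode A, used if $\tau\hat H\le m^3$.*

- *Search.* Take the nodes of the block in turn. At step $j$ for node $v$, observe $v$ with the current last node of path $\hat k_j$, where $(\hat k_j)$ is the search order for $(\hat\alpha,\hat p)$. At the first positive outcome, append $v$ to that path.
- *Confirm.* Complete each path with $L\ge2$ nodes to $\mathcal H(\hat R,L)$. Observe each added edge until it gives a positive outcome, treating parallel edges separately.
- Accept if both stages finish within $M=\lceil m^2\tau\rceil$ observations in total. Otherwise abandon the attempt after $M$ observations.

*Mode B, used if $\tau\hat H>m^3$.*

- *Search.* Observe each node of the block $\lfloor\tau/m\rfloor$ times with each anchor. Append it to the path of an anchor with the most positives.
- *Confirm.* Close each path with $L\ge2$ nodes into the cycle $\mathcal H(2,L)$. Observe every edge of these cycles $\lfloor(1-\delta)\tau\rfloor$ times, treating parallel edges separately.
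- Accept if every edge has frequency at least $p'=\hat p-\delta(\hat p-\hat q)$.

**3. Output.** Stop when all blocks are labelled or the budget is spent. Label any remaining nodes arbitrarily.

In Mode A, comparing with the end of a path costs the same as comparing with its anchor, as long as no false positive has occurred. The benefit is that one extra edge closes the path into a cycle, after which any error requires two false positives. This is why the powers in (2) start at 2.

### 4.2 Performance and optimality

**Theorem 3.** *Assume (1). For every sufficiently large fixed $m$, the following hold for all large $n$.*

*(a) $\varepsilon^{SC}\le 2/\sqrt m$.*

*(b) If $R<\liminf\rho\le\limsup\rho<R+1$ for an integer $R\ge2$, then*
$$\varepsilon^{SC}\le C_{m,R}\,(q/p)^R+2e^{-n^{0.27}}.$$

*(c) If $\rho\to\infty$, then, with $C$ depending only on $\bar p$,*
$$\varepsilon^{SC}\le\exp\big(-(2-C/\sqrt m)\tau D\big)+2e^{-n^{0.27}}.$$

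Together, Theorems 2 and 3 give the main result.

**Theorem 4.** *We have $\varepsilon^\star\to0$ if and only if (1) holds. If (1) holds and $\tau D\le n^{1/4}$, then:*

*(i) If $R<\liminf\rho\le\limsup\rho<R+1$ for an integer $R\ge2$, then $\varepsilon^\star=\Theta((q/p)^R)$, and exact recovery is possible if and only if $n(q/p)^R\to0$.*

*(ii) If $\rho\to\infty$ and $p+q\le1$, then $\varepsilon^\star=\exp(-(2+o(1))\tau D)$.*

## 5 Conclusion

We have found the exact budget at which adaptive sampling becomes accurate, and shown that the optimal error then decreases in steps. The order of the error at the jumps, where $\rho$ tends to an integer, is not determined here. Neither is the case $p\to1$, where negative outcomes become conclusive and the threshold must change. For instance, if $K=2$, $p=1$ and $q=0$, then $n-1$ observations suffice although $S=1+\alpha_1$.

## Appendix A. Lower Bounds

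### A.1 Proof of Theorem 1

By conditioning on the seed, we may assume that the strategy is deterministic. Write $\theta=1-p$ and $\alpha(\sigma)=\prod_v\alpha_{\sigma_v}$.

For a polynomial $F$ on an affine space containing $\sigma$, let $\operatorname{ord}_\sigma F$ be the lowest degree in its Taylor expansion at $\sigma$, with $\operatorname{ord}_\sigma0=\infty$. Orders add under multiplication. The order of a sum is at least the smallest order of its terms. Restriction to an affine subspace through $\sigma$ cannot decrease the order. For $F\in\mathbb R[X_1,\dots,X_n]$, define
$$
\|F\|=\max_{\sigma\in[K]^n}\alpha(\sigma)\,p^n\,\theta^{\operatorname{ord}_\sigma F}.
$$
Then $\|\sum_ic_iF_i\|\le\max_i\|F_i\|$ for all real $c_i$.

**Polynomials for the node-by-node search.** Let $g_j(X)=\prod_{l<j}(X-k_l)$, which has degree $j-1$. If $g_j$ has order $i$ at $k$, then $k$ occurs exactly $i$ times among $k_1,\dots,k_{j-1}$. The pair $(k,i)$ thus has rank at least $j$, and so $\alpha_kp\theta^i\le w_j$.

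For a vector $\mathbf j=(j_1,\dots,j_n)$ of positive integers, put $g_{\mathbf j}=\prod_vg_{j_v}(X_v)$, $w_{\mathbf j}=\prod_vw_{j_v}$ and $|\mathbf j|=\sum_vj_v$. Multiplying the preceding inequalities gives
$$
\|g_{\mathbf j}\|\le w_{\mathbf j}. \tag{5}
$$
The top-degree term of $g_{\mathbf j}$ is $\prod_vX_v^{j_v-1}$. Hence the $g_{\mathbf j}$ with $|\mathbf j|\le t$ form a basis of the polynomials of degree at most $t-n$.

**Polynomials for the given strategy.** A *record* $\omega$ is the binary string of outcomes of a finished run that has positive probability. It has $n$ ones and ends in a one, so no record is a proper prefix of another. It determines the tests $\ell^\omega_1,\dots,\ell^\omega_{|\omega|}$ and the final point $\sigma^\omega\in[K]^n$. Let $h(\omega)$ be the number of its negative tests whose form vanishes at $\sigma^\omega$. Then
$$
\mathbb P(\omega)=\alpha(\sigma^\omega)\,p^n\,\theta^{h(\omega)}.
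$$
Define $f_\omega=\prod_{r:\,\omega_r=0}\ell_r^\omega$, which has degree $|\omega|-n$. We claim that, for every finite family of real coefficients that are not all zero,
$$
\Big\|\sum_{\omega}c_\omega f_\omega\Big\|\ge\min_{\omega:\,c_\omega\ne0}\mathbb P(\omega). \tag{6}
$$

Let $F$ be this sum, and let $\omega$ be the lexicographically largest record with $c_\omega\ne0$. Let $A_s$ be the current subspace after the first $s$ outcomes of $\omega$. Define a polynomial on $A_s$ by
$$
F_s=\sum_{\omega'}c_{\omega'}\prod_{r>s:\ \omega'_r=0}\ell_r^{\omega'},
$$
where the sum is over the records that share their first $s$ outcomes with $\omega$. Thus $F_0=F$, and $F_{|\omega|}$ is the nonzero constant $c_\omega$. For $s<|\omega|$, all records in this sum have the same next test $\ell$. There are two cases.

- If $\omega_{s+1}=1$, then $A_{s+1}=A_s\cap\{\ell=0\}$. The terms with $\omega'_{s+1}=0$ contain the factor $\ell$, so $F_{s+1}$ is the restriction of $F_s$ to $A_{s+1}$. Hence $\operatorname{ord}_{\sigma^\omega}F_s\le\operatorname{ord}_{\sigma^\omega}F_{s+1}$.
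- If $\omega_{s+1}=0$, then $A_{s+1}=A_s$. By maximality of $\omega$, every term with a nonzero coefficient has $\omega'_{s+1}=0$, so $F_s=\ell F_{s+1}$. Since $\ell$ is nonconstant on $A_s$, we get $\operatorname{ord}_{\sigma^\omega}F_s=\operatorname{ord}_{\sigma^\omega}F_{s+1}+\mathbf 1\{\ell(\sigma^\omega)=0\}$.

Backward induction gives $\operatorname{ord}_{\sigma^\omega}F\le h(\omega)$. Therefore $\|F\|\ge\mathbb P(\omega)$, which proves (6).

**Dimension count.** Fix an integer $t\ge n$. For $y>0$, consider the finite sets
$$
\Omega_y=\{\omega:|\omega|\le t,\ \mathbb P(\omega)>y\},\qquad \mathcal J_y=\{\mathbf j:|\mathbf j|\le t,\ w_{\mathbf j}>y\}.
$$
Suppose that $|\Omega_y|>|\mathcal J_y|$. Then there are coefficients, not all zero, such that the expansion of $F=\sum_{\omega\in\Omega_y}c_\omega f_\omega$ in the basis $(g_{\mathbf j})_{|\mathbf j|\le t}$ has no term indexed by $\mathcal J_y$. Now (5) gives $\|F\|\le y$, while (6) gives $\|F\|>y$, a contradiction. So $|\Omega_y|\le|\mathcal J_y|$ for all $y>0$, and
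$$
\mathbb P(N\le t)=\int_0^\infty|\Omega_y|\,dy\le\int_0^\infty|\mathcal J_y|\,dy=\mathbb P(J_1+\dots+J_n\le t).\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Draw the labels independently with law $\alpha$. Hoeffding's inequality gives $\mathbb P(\sigma\notin\Sigma_n)\le\zeta_n$, so
$$
\bar\varepsilon:=\mathbb E|\mathcal M|/n\le\varepsilon^\pi+\zeta_n\to0 .
$$
From now on, $\omega$ denotes the transcript of $\pi$, including its seed. We write $\mathbb P(\sigma,\omega)$ for the probability of the labels and outcomes given the seed. Let $G_v$ be the event that $\sigma\in\Sigma_n$, $|\mathcal M|\le\alpha_1n/10$ and $v\notin\mathcal M$. By Markov's inequality, $\sum_v\mathbb P(G_v^c)=o(n)$.

For a set $U$ of nodes, let $\sigma^U$ be obtained by adding 1 modulo $K$ to the labels in $U$. For an integer $s\ge1$, put $\kappa_s=\alpha_1^se^{-s/(1-\bar p)}$. Since $-\log(1-p)\le p/(1-\bar p)$, we have $\alpha_1^s(1-p)^{s/p}\ge\kappa_s$. We use three lemmas, proved below.

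**Lemma 5.** *Let $D'=KL(q,p)$.*

*(i) We have $D\ge H/2$ and $D'\le H/(1-\bar p)$. If $q>0$, then $D\le\frac pq\cdot\frac H{1-\bar p}$. Consequently $H\ge\min\{p/4,\,(1-\bar p)D/2\}$.*

*(ii) If $p+q\le1$, then $D'\le D$.*

*(iii) For $0<x<1$, we have $KL(p-x(p-q),q)\ge\frac{(1-x)^2}{1+x/(1-\bar p)}D$.*

**Lemma 6.** *Fix $s$ and let $n$ be large. If $(\sigma,\omega)\in G_v$, $v\in U$ and $|U|\le s$, then the best permutation of the output is the same for $\sigma^U$ as for $\sigma$, and $v$ is misclassified at $(\sigma^U,\omega)$.*

*Suppose further that sets $U_v\ni v$ depend only on $\omega$, and that on events $E_v$ we have $|U_v|\le s$ and $\mathbb P(\sigma^{U_v},\omega)\ge\kappa\,\mathbb P(\sigma,\omega)$. Then*
$$
n\bar\varepsilon\ge\kappa\Big(\sum_v\mathbb P(E_v)-o(n)\Big).
$$

**Lemma 7.** *Let $N_\times$ be the number of observations of pairs from different communities. Along any subsequence on which $p\tau$ is bounded,*
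$$
T\ge nS-o(n/p)\qquad\text{and}\qquad \mathbb EN_\times\ge n(S-1/p)-o(n/p).
$$

**The second condition in (1).** If $\tau/S\le1-\gamma$ along a subsequence for some $\gamma>0$, then $p\tau\le K$ there by (4). Since $S\ge1/p$, this contradicts Lemma 7.

**The first condition in (1), and part (b).** We may assume $q>0$. Choose $v$ uniformly, independently of everything else, and let $P$ be the law of $(v,\sigma,\omega)$. Let $Q$ be the law obtained when $\omega$ is instead generated from the labels $\sigma^{\{v\}}$.

Only observations involving $v$ are affected, and their expected number under $P$ is at most $2\tau$. The chain rule gives $KL(P\|Q)\le2\tau\max(D,D')$. We have $P(G_v)=1-o(1)$. Lemma 6 and the inequality $\alpha(\sigma)\le\alpha(\sigma^{\{v\}})/\alpha_1$ give $Q(G_v)\le\bar\varepsilon/\alpha_1$. By data processing,
$$
2\tau\max(D,D')\ge(1-o(1))\log(\alpha_1/\bar\varepsilon)-\log2 .
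$$
Lemma 5(i) now gives $\tau D\to\infty$, and Lemma 5(ii) gives (b).

**Part (a).** By (4), $p\tau$ is bounded. Let $d_v$ be the number of positive observations between $v$ and its own community. By Lemma 7,
$$
\sum_v\mathbb Ed_v\le2p\,(T-\mathbb EN_\times)\le n(\rho+o(1)).
$$
Hence there is $\gamma>0$ such that $\sum_v\mathbb P(d_v\ge R+1)\le(1-2\gamma)n$ for large $n$.

Fix $s$ with $2p\tau/s\le\gamma$. At most $\gamma n$ nodes take part in more than $s/p$ observations. Let $E_v$ be the event that $d_v\le R$ and that $v$ takes part in at most $s/p$ observations. Then $\sum_v\mathbb P(E_v)\ge\gamma n$.

Changing the label of $v$ multiplies the prior by at least $\alpha_1$. It multiplies the likelihood of each of the $d_v$ true positives at $v$ by $q/p$, that of every other positive by at least 1, and that of each negative at $v$ by at least $1-p$. Lemma 6 therefore applies with $U_v=\{v\}$ and $\kappa=\kappa_s(q/p)^R$, and gives $\bar\varepsilon\ge(\gamma-o(1))\kappa$.

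If $\pi$ achieves exact recovery, the event $G=\{\sigma\in\Sigma_n,\ \mathcal M=\emptyset\}$ has probability $1-o(1)$. By Lemma 6, changing the label of $v$ maps $G$ injectively into $\{\mathcal M=\{v\}\}$. Thus
$$
o(1)=\sum_v\mathbb P(\mathcal M=\{v\})\ge\kappa\sum_v\mathbb P(E_v\cap G)\ge(\gamma-o(1))\,\kappa_s\,n(q/p)^R.\qquad\blacksquare
$$

### A.3 Proof of Lemma 5

We have
$$
D=\int_q^p\frac{p-z}{z(1-z)}\,dz,\qquad D'=\int_q^p\frac{z-q}{z(1-z)}\,dz .
$$
The bound $z(1-z)\le p$ gives $D\ge H/2$. The two upper bounds in (i) follow from $KL(a,b)\le(a-b)^2/(b(1-b))$. For the last assertion of (i), consider $q\le p/2$ and $q>p/2$ separately.

For (ii), write $D-D'=\int_q^p\frac{p+q-2z}{z(1-z)}dz$, and pair each $z<(p+q)/2$ with $z'=p+q-z$. The numerators are opposite, and $z'(1-z')-z(1-z)=(z'-z)(1-p-q)\ge0$.

For (iii), put $\Delta=p-q$ and $a=1-x$. Then
$$
KL(q+a\Delta,q)=a^2\Delta^2\int_0^1\frac{(1-z)\,dz}{(q+az\Delta)(1-q-az\Delta)} .
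$$
The denominator is at most $1+x/(1-\bar p)$ times its value at $a=1$. $\blacksquare$

### A.4 Proof of Lemma 6

Permute the output so that the identity is optimal for $\sigma$. For large $n$, every output class has at least $0.8\alpha_1n$ nodes, and the output is within Hamming distance $0.2\alpha_1n$ of $\sigma^U$. Any other permutation changes at least two output classes, so it leaves the output at distance at least $1.4\alpha_1n$ from $\sigma^U$. The identity is therefore the unique optimum for $\sigma^U$, and $\hat\sigma_v=\sigma_v\ne\sigma^U_v$.

Since $U_v$ depends only on $\omega$, the map $(\sigma,\omega)\mapsto(\sigma^{U_v},\omega)$ is injective. Hence $\mathbb P(v\in\mathcal M)\ge\kappa\,\mathbb P(E_v\cap G_v)$. Summing over $v$ completes the proof. $\blacksquare$

### A.5 Proof of Lemma 7

**Reduction to $q=0$.** Given an observation from the model $(p,0)$, turn a 0 into a 1 with probability $q$, and a 1 into a 0 with probability $q(1-p)/p$. The result is an observation from the model $(p,q)$. Including these coins in the seed preserves the joint law of the labels, the sampled pairs and the output. We may therefore assume $q=0$.

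**Accuracy forces few components.** Consider the graph of positive observations on all $n$ nodes. Each of its components lies inside a community. Let $Z$ be the final number of components, and let $U_v$ be the final component of $v$.

Fix $s$, and let $E_v$ be the event that $|U_v|\le s$ and that at most $s/p$ observations touch $U_v$. Changing $\sigma$ to $\sigma^{U_v}$ preserves the likelihood of every positive observation. It multiplies that of each negative observation touching $U_v$ by at least $1-p$. Lemma 6 applies with $\kappa=\kappa_s$, and gives $\sum_v\mathbb P(E_v)=o(n)$.

At most $n/s$ components have more than $s$ nodes, and at most $2Tp/s$ are touched by more than $s/p$ observations. Thus
$$
\mathbb EZ\le n(1+2p\tau)/s+o(n).
$$
Since $s$ is arbitrary, $\mathbb EZ=o(n)$.

**Completion to a certification strategy.** Simulate $\pi$ as follows. If it observes two nodes of the same current component, answer with a private Bernoulli($p$) coin. If it observes nodes $u,v$ of different current components, make the test $X_u-X_v$. The current subspace consists of the vectors that are constant on components, so this test is allowed. Let $N_\circ\le T$ be the number of these tests.

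When $\pi$ stops, choose a node $u$ in each component, and test $X_u-1,\dots,X_u-K$ cyclically until one is positive. This costs at most $K/p$ tests per component in expectation. The result is a certification strategy, so Theorem 1 gives
$$
T\ge\mathbb EN_\circ\ge nS-(K/p)\,\mathbb EZ=nS-o(n/p).
$$
Every observation across communities is counted in $N_\circ$. Each of the other $N_\circ-N_\times$ tests merges two components with conditional probability $p$, and there are fewer than $n$ merges. Hence $\mathbb E(N_\circ-N_\times)\le n/p$, which gives the second inequality. $\blacksquare$

## Appendix B. Search and Confirm

### B.1 Proof of Theorem 3

Fix $\sigma\in\Sigma_n$; all estimates are uniform in $\sigma$. The constants in $O(\cdot)$ depend only on $\alpha$ and $\bar p$, and $o(\cdot)$ refers to $n\to\infty$ with $m$ fixed. Put $\eta=n^{-0.01}$. We use two lemmas, proved below.

**Lemma 8.** *Suppose that $|\hat p-p|\le\eta p$ and $|\hat\alpha_k-\alpha_k|\le\eta$ for all $k$. Let $S_k$ be the mean duration of the search of Section 2.2, run in the order for $(\hat\alpha,\hat p)$, when the node has label $k$ and the true probability is $p$. Then*
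$$
S(\hat\alpha,\hat p)=S+O(\eta/p),\qquad \sum_k\alpha_kS_k=S+O(\eta/p),\qquad 1/p\le S_k=O(1/p).
$$

**Lemma 9 (Harary).** *Every nontrivial cut of $\mathcal H(r,L)$ contains at least $r$ edges.*

**Anchors and estimates.** By (1) and (4), $1/p\le S\le2\tau$ for large $n$. By Lemma 5(i), $\tau H$ is then bounded away from zero. Step 1 uses $O(\tau n^{0.9})=o(T)$ observations.

By Bernstein's inequality, a given pair's frequency deviates from its mean by more than $\eta(p-q)$ with probability at most $2\exp(-\tau Hn^{0.28}/3)$. By Hoeffding's inequality for sampling without replacement, the share of community $k$ in the sample deviates from $\alpha_k$ by more than $\eta$ with probability at most $2\exp(-n^{0.28}/2)$. So, outside an event of probability $e^{-n^{0.27}}$, the sample is clustered correctly and, after renumbering,
$$
\sigma_{a_k}=k,\qquad|\hat\alpha_k-\alpha_k|\le\eta,\qquad|\hat p-p|\le\eta(p-q),\qquad|\hat q-q|\le\eta(p-q).
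$$
In particular $\hat H=(1+o(1))H$. We condition on such an outcome of Step 1.

**The budget.** Run Step 2 without a budget limit, and let $Y_b$ be the total cost of block $b$. Blocks are independent, and the attempts within a block are i.i.d. Each attempt costs at most $2m^2\tau$, and we show below that it is accepted with probability $1-O(1/m)\ge1/2$. This has two consequences.

First, the probability that a block is labelled wrongly is at most twice the probability that a single attempt is accepted with a wrong label.

Second, the variables $Y_b/(2m^2\tau)$ are dominated by geometric variables of parameter $1/2$. Bernstein's inequality for sub-exponential variables then gives, for every fixed $\gamma>0$ and every set $\mathcal B$ of blocks,
$$
\sum_{b\in\mathcal B}\mathbb EY_b\le(1-\gamma)T\quad\Longrightarrow\quad\mathbb P\Big(\sum_{b\in\mathcal B}Y_b>(1-\gamma/2)T\Big)\le e^{-c(m,\gamma)n}, \tag{7}
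$$
with $c(m,\gamma)>0$. An initial sequence of blocks that satisfies the left side is therefore completed within the budget, except with this probability.

**Mode A.** Here $\tau H\le2m^3$. Since $\tau D\to\infty$, Lemma 5(i) gives $q/p=o(1)$, and hence $p\tau\le3m^3$. Consequently
$$
Mq\le6m^5q/p=o(1).
$$
By Lemma 8, $\hat\rho=\rho+o(1)$. This gives $\hat R/p=O(\tau)$ and, by (4), $\hat R\ge2p\tau-2K$. Since $\hat R\ge2$, the last inequality implies $\hat R/(2p)\ge\tau/(K+1)$.

*Errors.* In an accepted attempt, every edge of every completed graph has its own positive observation. Suppose that path $k$ contains a node outside community $k$. It also contains $a_k$, so Lemma 9 shows that at least $\hat R$ of these observations are false positives. Each observation is a false positive with conditional probability at most $q$. A union bound over their positions gives
$$
\mathbb P(\text{an attempt is accepted with a wrong label})\le(Mq)^{\hat R}\le(6m^5q/p)^{\hat R}. \tag{8}
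$$

*Cost.* Call an attempt *ideal* if it is run with no false positives and no limit $M$. Its paths contain no wrong node, so the search for $v$ costs $S_{\sigma_v}$ on average. A path with $l\ge1$ non-anchor nodes needs
$$
\lceil\hat R(l+1)/2\rceil-l\le(\hat R-2)l/2+\hat R
$$
added edges, each of mean cost $1/p$. The mean cost of an ideal attempt on block $b$ is thus at most $\nu_b+O(\tau)$, where
$$
\nu_b=\sum_{v\in b}\Big(S_{\sigma_v}+\frac{\hat R-2}{2p}\Big)=O(m\tau).
$$
By Markov's inequality, this cost exceeds $M$ with probability $O(1/m)$.

Couple a real attempt with an ideal attempt stopped at $M$ observations, so that they agree until the first false positive. They differ with probability at most $Mq=o(1)$. The real attempt is therefore accepted with probability $1-O(1/m)$, and has mean cost at most $\nu_b+O(\tau)$. Wald's identity gives $\mathbb EY_b\le\nu_b+O(\tau)$. Summing these upper bounds and using Lemma 8,
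$$
\sum_b\mathbb EY_b\le n\Big(S+\frac{\hat R-2}{2p}\Big)+O(T/m). \tag{9}
$$

*Part (a) in Mode A.* The bracket in (9) is at most $(1+o(1))\tau$. This follows from (1) if $\hat R=2$, and from $\hat R\le\hat\rho$ otherwise. Each node contributes at least $\hat R/(2p)\ge\tau/(K+1)$ to its $\nu_b$.

Omit a final group of blocks that contains between $\delta n$ and $\delta n+m$ nodes. The other blocks have total mean cost at most
$$
T\Big(1+O(1/m)-\frac{\delta}{K+1}\Big)\le T\Big(1-\frac{\delta}{2(K+1)}\Big)
$$
for large $m$. By (7) and (8), the expected proportion of errors is at most $\delta+o(1)$.

*Part (b).* Here $p\tau\le R+K$, so Mode A is selected when $m$ is large, and $\hat R=R$ for large $n$. The bracket in (9) equals $\tau-(\rho-R)/(2p)$. This is at most $(1-2\gamma)\tau$ for some $\gamma>0$ that does not depend on $m$. For large $m$, (7) applies to the set of all blocks, and (8) gives (b).

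**Mode B.** Here $\tau\ge\tau H\ge m^3/2$. For large $n$,
$$
p-2\delta(p-q)\le p'\le p-\delta(p-q)/2 .
$$

*Cost.* A node joins the correct path if each of its $K$ frequencies is at distance less than $(p-q)/2$ from its mean. By Chebyshev's inequality, this fails with probability $O(m/(\tau H))=O(m^{-2})$. Likewise, a cycle edge inside a community has frequency below $p'$ with probability $O(1/(\delta^2\tau H))=O(m^{-2})$. An attempt is therefore accepted with probability $1-O(1/m)$.

An attempt costs at most $K\tau+(m+K)(1-\delta)\tau$. Hence $\sum_b\mathbb EY_b\le(1-\delta+O(1/m))T$, and for large $m$, (7) applies to the set of all blocks.

*Errors.* Condition on the paths. If one of them contains a wrong node, its cycle has at least two edges between different communities. By Chernoff's bound, two given such edges both pass with probability at most
$$
\exp\big(-2\lfloor(1-\delta)\tau\rfloor KL(p',q)\big).
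$$
Apply Lemma 5(iii) with $x=2\delta$, and recall that $\tau D\to\infty$. Twice this probability is then at most $\exp(-(2-C\delta)\tau D)$, with $C$ depending only on $\bar p$.

This proves (a) in Mode B. Finally, if $\rho\to\infty$, then $p\tau\to\infty$, and so $\tau H\to\infty$ by Lemma 5(i). Mode B is then selected for large $n$, which proves (c). $\blacksquare$

### B.2 Proof of Lemma 8

In the order for $(\alpha,p)$, the pair $(l,i')$ can precede $(k,i)$ only if $i'\le i+\log(1/\alpha_1)/p$. So $(k,i)$ has rank $O(i+1/p)$. The same holds in the order for $(\hat\alpha,\hat p)$. By the mean value theorem,
$$
\big|\hat\alpha_k\hat p(1-\hat p)^i-\alpha_kp(1-p)^i\big|=O\big(\eta p(1+ip)e^{-ip/2}\big).
$$
For either order, the mean durations under the two sets of parameters thus differ by
$$
O\Big(\eta\sum_{i\ge0}(1+ip)^2e^{-ip/2}\Big)=O(\eta/p).
$$
Each order is optimal for its own parameters, which gives the first two assertions. The second assertion and (4) give $S_k=O(1/p)$. Since $(k,i)$ has rank at least $i+1$, we also have $S_k\ge1/p$. $\blacksquare$

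### B.3 Proof of Lemma 9

A nontrivial cut crosses the underlying cycle a positive even number of times. If it crosses at least four times, it contains at least $4\lfloor r/2\rfloor\ge r$ edges. If it crosses twice, it contains $2\lfloor r/2\rfloor$ cycle edges, which suffices for even $r$.

In the remaining case, $r$ is odd and one side of the cut is an arc with at most $\lfloor L/2\rfloor$ vertices. Every vertex lies on a chord, and the ends of a chord are at cyclic distance $\lfloor L/2\rfloor$. So some chord leaves the arc. $\blacksquare$

## Appendix C. Proof of Theorem 4

Choose $\pi$ with $\varepsilon^\pi\le\varepsilon^\star+\zeta_n$. If $\varepsilon^\star\to0$, then $\pi$ is asymptotically accurate and Theorem 2 gives (1). Conversely, under (1), Theorem 3(a) gives $\limsup\varepsilon^\star\le2/\sqrt m$ for all large $m$, so $\varepsilon^\star\to0$.

Now assume (1) and $\tau D\le n^{1/4}$. In case (i), $\rho>2$ for large $n$, so $p\tau\ge pS\ge1$. The inequality $D\ge p\log(p/q)-p$ then gives $\log(p/q)\le n^{1/4}+1$. Hence $\zeta_n$ and $e^{-n^{0.27}}$ are both $o((q/p)^R)$, and Theorems 2(a) and 3(b) give $\varepsilon^\star=\Theta((q/p)^R)$.

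The condition $n(q/p)^R\to0$ is necessary for exact recovery by Theorem 2(a). It is sufficient by Theorem 3(b), since SC satisfies $\mathbb P_\sigma(\mathcal M\ne\emptyset)\le n\varepsilon^{SC}$.

In case (ii), $\zeta_n$ and $e^{-n^{0.27}}$ are both $o(e^{-3\tau D})$. The claim follows from Theorem 2(b), and from Theorem 3(c) with $m$ arbitrarily large. $\blacksquare$
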